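# Global convergence of update rules for Bayesian networks with missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that EM converges globally, on Bayesian networks of any size and structure, once values are missing rarely enough, and we determine how rare is enough. Suppose that every parent configuration has probability at least $\pi$, and that each family (a node with its parents) is recorded regardless of its values with probability at least $1-p$. Further values may be revealed by any unknown ignorable process. If $p$ is below an explicit threshold $p_c(\pi)\sim\sqrt{\pi/2}$, then from any starting point, EM with add-one smoothing reaches relative entropy error $\tilde O(m/N)$ in $O(\log N)$ iterations. Here $m$ is the number of table entries and $N$ the number of cases. The threshold is asymptotically exact, including its constant: just above it, spurious local maxima can trap EM. A variant that caps the imputed counts has the same guarantee for all networks and all parameters whenever $p\le 1/4$. Below the threshold, an on-line rule also converges globally, at rate $O(m/t)$, and with a fixed learning rate it tracks a changing distribution. If the structure is wrong, the bounds grow by a constant multiple of the best achievable error.

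## 1 Introduction

The data from which a Bayesian network is learned usually has gaps, and the standard way to estimate the parameters from such data is the EM algorithm [8, 13]. Bauer, Koller, and Singer [2] placed EM in a family of batch and on-line update rules, EM($\eta$), and analyzed the batch rules near a local maximum of the likelihood. They considered global bounds out of reach, because there can be many local maxima. They also left open whether the on-line rules converge, and whether the learning rate should be fixed.

A user of these rules wants to know whether they find the right network, and the existing theory does not say. General results give convergence to stationary points, in the batch setting [20, 12] and on-line [4]. Statistical guarantees typically require a good starting point [1]. Global convergence is known for special models, such as mixtures of two Gaussians [21, 7], and it fails for three [10]. For partly labeled mixtures, Sula and Zheng [18] quantify how labels improve the contraction of EM, and Corduneanu and Jaakkola [5] observe a critical weight of unlabeled data at which its fixed points change abruptly.

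Other approaches leave a similar gap. The closed-form estimators of Van den Broeck et al. [19] are consistent when missingness depends only on variables that are always observed, but do not cover general ignorable processes in the sense of Rubin [17]. For those processes, rates are known for the exact maximizer of the likelihood [23], which must still be found.

In this paper we prove global guarantees for arbitrary structures. We assume no bound on the degrees, no decay of correlations, and no lower bound on individual table entries. The data need not contain a single complete case. Two numbers matter: the probability $p$ that a family is not routinely recorded, and the smallest probability $\pi$ of a parent configuration. Section 2 defines them, and Section 3 describes the batch rules.

In Section 4, we show that for $p<p_c(\pi)$, EM($\eta$) converges geometrically from every starting point, down to an error of $\tilde O(m/N)$. The rate does not depend on the size of the network, and an error of order $m/N$ is in general unavoidable even with complete data [3]. We prove the same for a capped rule under the sole condition $p\le1/4$. For structures of bounded treewidth, this is a polynomial-time estimator with nearly optimal error.

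In Section 5, we show that ordinary EM can fail as soon as $p$ exceeds $(1+o(1))\,p_c(\pi)$, where the $o(1)$ refers to $\pi\to0$. Section 6 treats on-line learning, with both decreasing and fixed learning rates. Section 7 discusses the limits of the results.

## 2 The framework

We use the notation of [2]. The network has variables $X_1,\dots,X_n$, where $X_i$ takes $r_i\ge2$ values. The parameter $\theta_{ijk}$ is the probability that $X_i$ takes its $k$th value when its parents $\mathbf{Pa}_i$ are in their $j$th configuration. We call the distribution $\theta_{ij}$ a *row*, and let $m$ be the total number of entries.

Operations on arrays are entrywise, $a\cdot b=\sum_{ijk}a_{ijk}b_{ijk}$, and $0\log0=0$. For an array of counts, $a_{ij}$ means $\sum_k a_{ijk}$. We often use Gibbs' inequality: for weights $W\ge0$ and a distribution $Q$ with entropy $H(Q)$, we have $\mathbb E_Q\log W+H(Q)\le\log\sum W$, with equality when $Q\propto W$.

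### 2.1 The data

The data set $D$ consists of $N$ independent cases, each generated as follows.

1. A full assignment $x$ is drawn from a distribution $P$.
2. A set $R$ of variables is drawn independently of $x$.
3. A set $S\supseteq R$ is drawn with probability $\rho(S\mid R,x)$. This kernel is defined for all $x$ and is *ignorable* [17]: it depends on $x$ only through $x_S$.

The learner sees only $y=(S,x_S)$, and knows neither $R$ nor $\rho$. Family $i$ is *covered* in a case if $X_i$ and its parents all belong to $R$. Let $p_i$ be the probability that it is not covered, and let $p>0$ be an upper bound on all the $p_i$.

For example, if each variable is erased independently with probability $\epsilon$ and the in-degree is at most $d$, we can take $S=R$ and $p=(d+1)\epsilon$. The value of $p$ stays the same if further variables are then inspected one by one, each chosen in light of the values seen so far. The model also contains every ignorable process that reveals each $x$ completely with probability at least $1-p$: let $R$ be everything with probability $1-p$, and empty otherwise. In the last two examples, counting only the cases in which a family was observed gives biased estimates in general.

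### 2.2 The error and the threshold

We do not require $P$ to factor according to the network. Let $\pi_{ij}$ be the probability under $P$ of the $j$th configuration of $\mathbf{Pa}_i$. Let $\theta^\star_{ij}$ be the corresponding conditional distribution of $X_i$, chosen arbitrarily if $\pi_{ij}=0$. Then

$$d_{KL}(P\|P_\theta)=\Delta+K(\theta),\qquad \Delta=d_{KL}(P\|P_{\theta^\star}),\qquad K(\theta)=\sum_{ij}\pi_{ij}\,d_{KL}(\theta^\star_{ij}\|\theta_{ij}).$$

Thus $\Delta$ is the best error that the structure allows, and $K(\theta)$ is the excess error. The sample counterpart of $\Delta$ is

$$\Delta_N=\max\Big\{0,\ \frac1N\sum_{l=1}^N\log\frac{P(x_l)}{P_{\theta^\star}(x_l)}\Big\}.$$

It vanishes when the structure is correct. In general $\mathbb E\Delta_N\le\Delta+1/N$, because the sum $Z$ above satisfies $\mathbb E\max\{0,-Z\}\le\mathbb Ee^{-Z}\le1$.

Let $g(z)=(1+z)\log(1+z)-z$ for $z\ge0$, and define

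$$p_c(\pi)=\frac{\pi}{\pi+g^{-1}(\pi)}.$$

For $\pi=0.5,\ 0.1,\ 0.01$, this is approximately $0.30,\ 0.17,\ 0.065$. As $\pi\to0$, $p_c(\pi)\sim\sqrt{\pi/2}$. Since $g(z)=\max_{\lambda\ge0}[\lambda z-(e^\lambda-1-\lambda)]$, we have $p<p_c(\pi)$ exactly when some $\lambda>0$ satisfies

$$\lambda(1-p)-p-\frac p\pi(e^\lambda-1-\lambda)>0.\tag{1}$$

## 3 Batch update rules

We view EM as alternating maximization [15]. A *completion* of $D$ is a sequence of $N$ full assignments that agrees with the observations. For a distribution $Q$ over completions, let $\hat N_{ijk}(Q)$ be the expected number of cases that use entry $(i,j,k)$. Define

$$F(Q,\theta)=(\hat N(Q)+1)\cdot\log\theta+H(Q)-\mathrm{pen}(Q),\qquad F(\theta)=\max_QF(Q,\theta),$$

where $\mathrm{pen}(Q)\ge0$ is specified below. The E-step chooses $Q$. The M-step computes the maximizer $\Phi$ of $F(Q,\cdot)$ and moves toward it:

$$\Phi_{ijk}=\frac{\hat N_{ijk}(Q)+1}{\hat N_{ij}(Q)+r_i},\qquad\theta^{t+1}=\eta\,\Phi+(1-\eta)\,\theta^t,\qquad0<\eta\le1.\tag{2}$$

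Let $\Theta$ be the set of parameter vectors whose entries are all at least $1/(N+m)$. This set is convex and always contains $\Phi$. We start in $\Theta$; one step with $\eta=1$ takes any positive vector there.

For **EM($\eta$)**, the penalty is zero and $Q$ is the posterior under $\theta^t$. This is the rule of [2] with add-one smoothing. Here $F(\theta)=NL_D(\theta)+\sum_{ijk}\log\theta_{ijk}$, where $L_D$ is the log-likelihood divided by $N$.

As we will see, the weakness of EM is that imputed cases can flood a row that is rarely observed. **Capped EM** guards against this. Let $O_{ij}$ be the number of cases in which $\mathbf{Pa}_i$ is observed in configuration $j$, and put

$$M_{ij}=\tfrac32O_{ij},\qquad\mathrm{pen}(Q)=\sum_{ij}\big(\hat N_{ij}(Q)-M_{ij}\big)_+.$$

The rule uses $\eta=1$ and any $Q$ with $F(Q,\theta^t)\ge F(\theta^t)-1$. It is an instance of posterior regularization [9], and its E-step reduces to ordinary inference by on-line gradient descent [22].

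**Lemma 1:** The counts of a capped E-step can be computed with $9mn^2N^2$ inference passes over $D$, on the same graph with rescaled rows.

**Proof:** For multipliers $\mu_{ij}\in[0,1]$, let $\mathcal L(Q,\mu)$ be $F(Q,\theta)$ with the penalty replaced by $\sum_{ij}\mu_{ij}(\hat N_{ij}(Q)-M_{ij})$. Then $F(Q,\theta)=\min_\mu\mathcal L(Q,\mu)$. The posterior $Q_\mu$ under the weights $\theta_{ijk}e^{-\mu_{ij}}$ maximizes $\mathcal L(\cdot,\mu)$, so $\mathcal L(Q_\mu,\mu)\ge F(\theta)$.

Let $\xi=(3nN)^{-2}$ and $\mu^0=0$. For $m/\xi$ rounds, put $v^h_{ij}=\hat N_{ij}(Q_{\mu^h})-M_{ij}$, and obtain $\mu^{h+1}$ by clipping $\mu^h+\xi v^h$ to $[0,1]$. Since $\|v^h\|_2\le3nN$, every $\mu$ satisfies

$$\|\mu^{h+1}-\mu\|_2^2\le\|\mu^h-\mu\|_2^2-2\xi\langle\mu-\mu^h,v^h\rangle+\xi.$$

Summing shows that the average of $\langle\mu-\mu^h,v^h\rangle$ is at most 1. By concavity, the average $\bar Q$ of the $Q_{\mu^h}$ has $\mathcal L(\bar Q,\mu)\ge F(\theta)-1$ for all $\mu$. Its counts are the averages of the counts already computed. ∎

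## 4 Convergence properties

We analyze two cases together:

- **(I)** EM($\eta$), when all $\pi_{ij}\ge\pi$ and $p<p_c(\pi)$;
- **(II)** capped EM, when $p\le1/4$, with no condition on $P$.

Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $p$ and $\pi$ in case (I). They are absolute in case (II). Fix $0<\delta<1$, and let

$$\Lambda=\log(16mN/\delta),\qquad\mathcal E=N\Delta_N+m\Lambda^2.$$

The idea is that covered families always pull the parameters toward $\theta^\star$. The uncovered families may pull in any direction, and a wrong parameter may affect imputations far away in the network. We do not follow these effects individually. We bound their total strength by the error of the current parameters on the uncovered families alone.

### 4.1 The imputed counts

Let $A$ be the counts from covered families and $U$ the true counts from uncovered families. Their entries are binomial, with

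$$\mathbb EA_{ijk}=N(1-p_i)\pi_{ij}\theta^\star_{ijk},\qquad\mathbb EU_{ijk}=Np_i\pi_{ij}\theta^\star_{ijk}.$$

All completions of $D$ have the same covered counts. Hence $\hat N(Q)=A+B(Q)$, where $B(Q)\ge0$ holds the expected uncovered counts. Let $Q^\circ$ be uniform over the completions whose uncovered counts equal $U$, and set

$$\bar F=(A+U)\cdot\log\theta^\star+H(Q^\circ)+N\Delta_N+4m\Lambda.$$

The next lemma uses the method of types [6].

**Lemma 2:** With probability at least $1-\delta/2$, for all $Q$ and all parameter vectors $\theta',\theta''$,

$$A\cdot\log\theta''+B(Q)\cdot\log\theta'+H(Q)\le\bar F.$$

In particular, $F(\theta)\le NL_D(\theta)\le\bar F$ for all $\theta$.

**Proof:** Condition on the sets $R_1,\dots,R_N$. For $\tau=(\theta'',\theta')$, generate each case from the *hybrid network* that uses $\theta''$ on its covered families and $\theta'$ on the others. Every node still uses a normalized table, so this defines a probability distribution $P_\tau$ over complete data sets $\mathbf x$. Let $P_\tau(D)$ be the total probability of the completions of $D$. By Gibbs' inequality, the left side of the claim is at most $\log P_\tau(D)$.

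For each $\mathbf x$, the probability $P_\tau(\mathbf x)$ is maximized by normalizing its covered and uncovered counts, with empty rows made uniform. These maximizers range over a fixed set $\mathcal T$ of size at most $(N+1)^{2m}$. Thus, for every $\tau$,

$$P_\tau(D)\le W(D):=\sum_{\tau'\in\mathcal T}P_{\tau'}(D).$$

By ignorability, $\rho(D)=\prod_l\rho(S_l\mid R_l,x_l)$ is the same for all completions of $D$. Therefore $\sum_D\rho(D)P_{\tau'}(D)=1$ for each $\tau'$.

Let $\#(\mathbf x,D)$ be the number of completions of $D$ with the same uncovered counts as $\mathbf x$. The sum of $1/\#(\mathbf x,D)$ over the completions is the number of distinct count arrays, which is at most $(N+1)^m$. For the true data set $\mathbf x$ we get

$$\mathbb E\,\frac{W(D)}{\#(\mathbf x,D)\prod_lP(x_l)}\le(N+1)^m\sum_D\rho(D)W(D)\le(N+1)^{3m}.$$

By Markov's inequality, with probability at least $1-\delta/2$,

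$$\log W(D)\le\sum_l\log P(x_l)+\log\#(\mathbf x,D)+4m\Lambda\le\bar F.$$

For the last claim, take $\theta'=\theta''=\theta$ and maximize over $Q$. The smoothing term and the penalty only decrease $F$. ∎

### 4.2 A step toward the truth

We will compare the M-step with a short step from $\theta$ toward $\theta^\star$. Fix $0<s\le1/2$ and a positive integer $\nu$. For $\theta\in\Theta$, define

$$\psi=\log\frac{(1-s)\theta+s\theta^\star}{\theta},\qquad J_{ij}=\frac1s\sum_k\theta^\star_{ijk}\psi_{ijk},\qquad J=\sum_{ij}\pi_{ij}J_{ij},$$

and let $\omega=(1-s)^{-\nu}-1-s\nu$. Note that $-\log2\le\psi\le\Lambda$, so $J_{ij}\le\Lambda/s$.

**Lemma 3:** For every row:

(a) $\log(\theta^\star_{ijk}/\theta_{ijk})\le\psi_{ijk}/s$. Hence $J_{ij}\ge0$ and $J\ge K(\theta)$.

(b) $\sum_k\theta_{ijk}e^{-\nu\psi_{ijk}}\le1+\omega J_{ij}$.

(c) $\sum_k\theta^\star_{ijk}\psi_{ijk}^2\le\Lambda J_{ij}$.

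**Proof:** Part (a) is concavity of the logarithm. For the rest, drop the indices and let $z=s(\theta^\star/\theta-1)\ge-s$. Then $e^\psi=1+z$ and $\sum\theta z=0$. Put $V=\sum\theta z^2/(1+z)$, so that $\sum\theta z/(1+z)=-V$. Since $\theta^\star=\theta(1+z/s)$,

$$sJ_{ij}\ge\sum\theta^\star(1-e^{-\psi})=\sum\theta^\star\frac z{1+z}=\frac{1-s}sV\ge0.\tag{3}$$

Induction on $\nu$ gives

$$(1+z)^{-\nu}-1+\nu z=\frac{z^2}{1+z}\sum_{h=0}^{\nu-1}\frac{\nu-h}{(1+z)^h}.$$

The last sum is largest at $z=-s$, where it equals $\omega(1-s)/s^2$. Averaging under $\theta$ and applying (3) proves (b).

Finally, $\psi^2\le(2+\Lambda)(e^{-\psi}-1+\psi)$ for $\psi\le\Lambda$. This follows from Taylor's theorem when $\psi\le0$, and from $(2+\psi)e^{-\psi}\ge2-\psi$ when $\psi\ge0$. By (3), $\sum\theta^\star e^{-\psi}\le1$. Hence $\sum\theta^\star\psi^2\le(2+\Lambda)sJ_{ij}\le\Lambda J_{ij}$. ∎

### 4.3 The progress of one iteration

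Let $G=F(Q,\Phi)-F(Q,\theta)$ be the gain of a full M-step, where $Q$ is the result of the E-step at $\theta$.

**Lemma 4:** In both cases, there are constants $s$ and $\nu$ such that, with probability at least $1-\delta$, the conclusion of Lemma 2 holds and every $\theta\in\Theta$ satisfies

$$G\ge cNJ-O(\mathcal E),\qquad\bar F-F(\theta)\le2NJ+O(\mathcal E).$$

**Proof:** *Choice of constants.* In case (I), let $\kappa=p/\pi$ and take $\lambda$ from (1). In case (II), let $p=1/4$, $\kappa=3/4$ and $\lambda=\log2$. In both cases $\lambda(1-p)-p-\kappa(e^\lambda-1-\lambda)$ is positive; in case (II) it equals $\frac32\log2-1$.

Put $s=\lambda/\nu$, so that $(1-s)^{-\nu}\to e^\lambda$ as $\nu\to\infty$. Fix $\nu$ so large that $s\le1/2$ and

$$\beta:=\lambda(1-p)-p-\kappa\omega>0.$$

In case (II), also require $(1-s)^{-\nu}\le e$. Then fix $0<\varepsilon\le s/2$ with $\varepsilon(\nu+1/s+\kappa\omega)\le\beta/2$.

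*Sampling error.* Let $N_i$ be the number of cases in which family $i$ is uncovered. There are at most $4m$ binomial variables $A_{ijk},U_{ijk},A_{ij},U_{ij},N_i$. By Bernstein's inequality, with probability at least $1-\delta/2$, each such variable $Y$ satisfies

$$|Y-\mathbb EY|\le\sqrt{2\Lambda\,\mathbb EY}+\Lambda.\tag{4}$$

Assume this event and that of Lemma 2. For $Y=A_{ijk}$ or $Y=U_{ijk}$, (4) and the arithmetic-geometric mean inequality give

$$|Y-\mathbb EY|\,|\psi_{ijk}|\le\varepsilon N\pi_{ij}\theta^\star_{ijk}\psi_{ijk}^2/\Lambda+O(\Lambda^2).$$

Summing and using Lemma 3(c), we obtain

$$|(A-\mathbb EA)\cdot\psi|,\ \ |(U-\mathbb EU)\cdot\psi|\ \le\ \varepsilon NJ+O(m\Lambda^2).\tag{5}$$

In case (II), $A_{ij}\le O_{ij}\le A_{ij}+U_{ij}$. With $w=N\pi_{ij}$, it follows from (4) that

$$A_{ij}+U_{ij}-M_{ij}\le U_{ij}-\tfrac12A_{ij}\le-\tfrac18w+\tfrac32\big(\sqrt{2\Lambda w}+\Lambda\big)\le11\Lambda.$$

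So in both cases $\mathrm{pen}(Q^\circ)\le11m\Lambda$.

*The imputed counts.* Write $B=B(Q)$. The E-step guarantees $F(Q,\theta)\ge F(Q^\circ,\theta)-1$, and so

$$B\cdot\log\theta+H(Q)-\mathrm{pen}(Q)\ge U\cdot\log\theta+H(Q^\circ)-O(\mathcal E).$$

Subtract this from Lemma 2 with $\theta''=\theta^\star$. The entropies cancel, and for every $\theta'$,

$$B\cdot\log\frac{\theta'}\theta+\mathrm{pen}(Q)\le U\cdot\log\frac{\theta^\star}\theta+O(\mathcal E).\tag{6}$$

This is the promised bound on the total pull of the imputations. Apply it to $\theta'_{ijk}=\theta_{ijk}e^{-\nu\psi_{ijk}}/Z_{ij}$, where $Z_{ij}$ normalizes the row. With Lemma 3(a), we get

$$-\nu B\cdot\psi\le\frac1sU\cdot\psi+\sum_{ij}B_{ij}\log Z_{ij}-\mathrm{pen}(Q)+O(\mathcal E).\tag{7}$$

*Flooding.* Lemma 3(b) gives $\log Z_{ij}\le\omega J_{ij}$. In case (I), (4) implies

$$B_{ij}\le N_i\le(1+\varepsilon)\kappa N\pi_{ij}+O(\Lambda).$$

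In case (II), $B_{ij}\le(M_{ij}-A_{ij})+(\hat N_{ij}-M_{ij})_+$, and (4) implies

$$0\le M_{ij}-A_{ij}\le\tfrac12A_{ij}+\tfrac32U_{ij}\le(1+\varepsilon)\kappa N\pi_{ij}+O(\Lambda).$$

In this case also $Z_{ij}\le(1-s)^{-\nu}\le e$, so the penalty pays for the part of $B_{ij}$ above the cap. Since $J_{ij}\le\Lambda/s$, both cases give

$$\sum_{ij}B_{ij}\log Z_{ij}-\mathrm{pen}(Q)\le(1+\varepsilon)\kappa\omega NJ+O(m\Lambda^2).\tag{8}$$

*Conclusion.* The M-step does at least as well as $(1-s)\theta+s\theta^\star$. Hence $G\ge(A+B+1)\cdot\psi\ge(A+B)\cdot\psi-m$. Also $(\mathbb EA)\cdot\psi\ge s(1-p)NJ$ and $(\mathbb EU)\cdot\psi\le spNJ$. Combining these facts with (5), (7) and (8),

$$\nu G\ge\big[\beta-\varepsilon(\nu+1/s+\kappa\omega)\big]NJ-O(\mathcal E)\ge\tfrac12\beta NJ-O(\mathcal E).$$

For the second claim, use $F(\theta)\ge F(Q^\circ,\theta)$, $\log\theta\ge-\Lambda$, Lemma 3(a) and (5):

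$$\bar F-F(\theta)\le\frac1s(A+U)\cdot\psi+O(\mathcal E)\le(1+2\varepsilon/s)NJ+O(\mathcal E).\qquad∎$$

The gain of an iteration is thus a fixed fraction of the remaining gap, up to sampling error. This yields our main theorem.

**Theorem 1:** Consider either EM($\eta$) with $0<\eta\le1$, all $\pi_{ij}\ge\pi$ and $p<p_c(\pi)$, or capped EM with $p\le1/4$. With probability at least $1-\delta$, simultaneously for all starting points in $\Theta$ and all $t$,

$$K(\theta^t)+\Big(\max_\theta L_D(\theta)-L_D(\theta^t)\Big)\le C\Big(n\Lambda e^{-\eta t/C}+\Delta_N+\frac{m\Lambda^2}N\Big).$$

The constant $C$ depends only on $p$ and $\pi$ for EM($\eta$), and is absolute for capped EM.

**Proof:** Let $\Gamma_t=\bar F-F(\theta^t)\ge0$. Since $F(Q,\cdot)$ is concave, $F(Q,\theta^{t+1})\ge F(Q,\theta^t)+\eta G$. The E-step is exact in case (I), and loses at most $1=\eta$ in case (II). So $\Gamma_{t+1}\le\Gamma_t-\eta(G-1)$. Lemma 4, in which we may assume $c\le1$, now gives

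$$\Gamma_{t+1}\le(1-c\eta/2)\Gamma_t+\eta\,O(\mathcal E).$$

Since $J\le n\Lambda/s$, it also gives $\Gamma_0=O(Nn\Lambda+\mathcal E)$. Therefore $\Gamma_t=O(Nn\Lambda e^{-c\eta t/2}+\mathcal E)$.

By Lemma 2, the likelihood gap is at most $\Gamma_t/N$, and $G\le\Gamma_t+1$ at $\theta^t$. The first bound of Lemma 4 then gives $K(\theta^t)\le J=O((\Gamma_t+\mathcal E)/N)$. ∎

After $(C/\eta)\log N$ iterations, the first term of the bound is dominated by the last. The proof also covers over-relaxed steps, with $\eta>1$, if such a step is accepted only when it stays in $\Theta$ and increases $F(Q,\cdot)$ by a fixed fraction of $G$, and an ordinary step is taken otherwise. That fraction then replaces $\eta$ in the bound.

With enough data, the problem of multiple local maxima disappears altogether.

**Corollary 1:** In case (I), suppose that $P=P_{\theta^\star}$ and $\theta^\star>0$. Almost surely, for all large $N$, the smoothed log-likelihood $F$ has exactly one stationary point. It is the global maximizer, and EM($\eta$) converges to it from every point of $\Theta$.

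**Proof:** The stationary points are the fixed points of (2), so they lie in $\Theta$. By Theorem 1 with $\delta=N^{-2}$ and the Borel–Cantelli lemma, they approach $\theta^\star$ uniformly.

Let $P^R_\theta$ be the hybrid network that uses $\theta^\star$ on the families covered by $R$ and $\theta$ on the others. There are finitely many possible observations. So $F/N$ and its first two derivatives converge uniformly near $\theta^\star$, with limit function

$$\sum_{ijk}(1-p_i)\pi_{ij}\theta^\star_{ijk}\log\frac{\theta_{ijk}}{\theta^\star_{ijk}}+\mathbb E\log P^R_\theta(y).$$

The first term has a negative definite Hessian. By ignorability the second is maximized at $\theta^\star$, so its Hessian there is negative semidefinite. Hence $F$ is eventually strictly concave on a fixed ball that contains all its stationary points.

A maximizer exists and is stationary, since $F\to-\infty$ at the boundary. Along any run $F$ increases and $G\to0$, so every limit point is a fixed point. ∎

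## 5 Spurious local maxima

We now show that the threshold for ordinary EM is asymptotically the right one. In the construction, the structure is correct, and the missingness is independent of the values.

**Theorem 2:** Let $a>1/\sqrt2$, let $\pi$ be sufficiently small, and put $p=a\sqrt\pi$. There is a network of in-degree two, with $P=P_{\theta^\star}$, $\theta^\star>0$ and all $\pi_{ij}\ge\pi$, that has the following property. Suppose that each case has its roots hidden with probability $p$ and is otherwise complete. Then there is a nonempty open set $\mathcal U$ of parameter vectors, with $K\ge1$ throughout, such that almost surely, for all large $N$:

- EM($\eta$) started in $\mathcal U$ never leaves it, for any $0<\eta\le1$;
- $F$ has a local maximum in $\mathcal U$ that is not global.

**Proof:** *The network.* Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. Let $b_0=\epsilon$ and $b_1=\epsilon^2$. Let $b_1,b_2,\dots,b_r=b_0$ be equally spaced, with indices in $\mathbb Z_r$. We choose $\epsilon$ small and then $r$ large so that

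$$\frac{(b_1-b_0)^2}{2a^2b_0(1-b_0)}+\sum_{v=1}^{r-1}\mathrm{kl}(b_v,b_{v+1})<\mathrm{kl}(b_1,b_0).\tag{9}$$

This is possible because, as $\epsilon\to0$, the first term is asymptotic to $\epsilon/(2a^2)$ and the right side to $\epsilon$. For fixed $\epsilon$, the sum is $O(1/r)$.

The roots are independent variables $V_1,\dots,V_{2h}$ in $\mathbb Z_r$, each taking every nonzero value with probability $\sqrt\pi$. There are two kinds of leaves.

- Each pair $(V_{2i-1},V_{2i})$ has $h$ binary *signal* children. A signal is 1 with probability $b_v$ if both parents equal $v$, and with probability $1/2$ if they differ.
- Each pair $(V_1,V_i)$ with $i\ge2$ has $h^3$ *check* children. A check equals $V_i-V_1$ with probability $1/2$, and is otherwise drawn uniformly from $\mathbb Z_r$.

For small $\pi$, every parent configuration has probability at least $\pi$. The checks will determine the roots up to a common shift, and the signals will select the shift.

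*The false parameters.* Let $P^+$ be the law of a case from $P$ after 1 is added to every root. Let $\theta^\circ$ consist of the conditional probabilities of $(1-p)P+pP^+$. Its entries are positive and do not depend on $h$. It agrees with $\theta^\star$ on the check rows and on the signal rows with unequal parents. On the signal row $(v,v)$, its probability of a 1 is

$$b^\circ_v=\frac{(1-p)w_vb_v+pw_{v-1}b_{v-1}}{(1-p)w_v+pw_{v-1}},$$

where $w_0=(1-(r-1)\sqrt\pi)^2$ and $w_v=\pi$ for $v\ne0$. As $\pi\to0$, we have $b^\circ_v\to b_v$ for $v\ne1$. The row $(1,1)$, however, is flooded:

$$b^\circ_1=b_0+(1+o(1))\frac{\sqrt\pi}a(b_1-b_0).$$

Up to an additive constant, the expected log-loss per signal of shifting the true roots by $u$ is

$$\ell(u)=\sum_vw_v\,\mathrm{kl}(b_v,b^\circ_{v+u}).$$

As $\pi\to0$, the ratio $\ell(1)/\pi$ tends to the left side of (9). On the other hand, $\ell(0)/\pi\ge\mathrm{kl}(b_1,b_1^\circ)$, which tends to the right side. For $u\notin\{0,1\}$, we have $\ell(u)\ge w_0\,\mathrm{kl}(b_0,b^\circ_u)$, which has a positive limit. So for small $\pi$, the wrong shift $u=1$ is the unique minimizer. Fix such a $\pi$. The constants below may depend on everything except $h$.

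*The posterior.* Draw a case with roots $V$. Under $\theta^\circ$, we compare the log-probability of the completion $V+1$ with that of its competitors.

Against a shift $V+u$ with $u\ne1$, the checks cancel and the root tables contribute $O(h)$. The signals contribute $h$ independent terms, one per pair, each of size $O(h)$ and with mean $h(\ell(u)-\ell(1))>0$. By Hoeffding's inequality, $V+1$ wins by $\Omega(h^2)$, except with probability $e^{-\Omega(h)}$.

Any other competitor gets some difference $V_i-V_1$ wrong. By Hoeffding's inequality and a union bound, except with probability $e^{-\Omega(h)}$, every wrong value of every difference loses $\Omega(h^3)$ on its checks. The signals and roots can recover only $O(h^2)$.

There are fewer than $r^{2h}$ competitors. Hence a draw from the posterior equals $V+1$ with overall probability $1-e^{-\Omega(h)}$.

*The trap.* The network has $n=O(h^4)$ nodes. Let $\mathcal U=\{\theta:\|\theta-\theta^\circ\|_\infty<1/n\}$. For large $h$ and $\theta$ in the closure $\bar{\mathcal U}$, all ratios $P_\theta(x)/P_{\theta^\circ}(x)$ lie between two positive constants. The conclusion about the posterior therefore holds throughout $\bar{\mathcal U}$.

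It follows that the law of a completed case is within $e^{-\Omega(h)}$ of $(1-p)P+pP^+$ in total variation. Under that mixture, all parent configurations have probability at least $(1-p)\pi$. So with infinite data, the M-step lands within $e^{-\Omega(h)}$ of $\theta^\circ$. The flooded rows also give $K=\Omega(h^2)$ on $\bar{\mathcal U}$. Fix $h$ so that the first quantity is below $1/(4n)$ and $K\ge1$.

As $N\to\infty$, the frequencies of the finitely many observations converge almost surely. So $\Phi$ converges uniformly on $\bar{\mathcal U}$, and eventually maps $\bar{\mathcal U}$ into $\mathcal U$. By convexity, EM($\eta$) stays in $\mathcal U$.

Since an EM step does not decrease $F$, the maximum of $F$ over $\bar{\mathcal U}$ is attained in $\mathcal U$, and is a local maximum. It is not global, because $(F(\theta^\star)-F(\theta))/N$ converges uniformly on $\bar{\mathcal U}$ to a limit of at least $(1-p)K(\theta)$. ∎

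By Theorems 1 and 2, the largest missing rate at which EM is always globally convergent is $(1+o(1))\sqrt{\pi/2}$. In particular, no fixed proportion of complete cases short of 100% makes EM safe on all networks. For capped EM, three quarters is enough.

## 6 On-line parameter estimation

An on-line learner sees one case $y$ at a time and keeps only its current parameters. Let $q_{ijk}$ be the posterior probability under $\theta^t$, given $y$, that the case uses entry $(i,j,k)$. We study the rule

$$\theta^{t+1}_{ijk}=\theta^t_{ijk}+\eta_t\big(\tilde q_{ijk}-\tilde q_{ij}\theta^t_{ijk}\big),\qquad\tilde q_{ijk}=q_{ijk}+\sigma_t,\qquad\sigma_t=\alpha\eta_t.\tag{10}$$

This is the $\chi^2$ update of [2, Eq. (11)] for a single case, with a small pseudo-count $\sigma_t$. We set the row weights $\hat P$ of that update to 1, whereas the on-line version proposed in [2] uses the model's current parent probabilities.

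Throughout this section, all $\pi_{ij}\ge\pi$ and $p<p_c(\pi)$, and constants depend only on $p$ and $\pi$. Fix the current $\theta>0$. Split $\mathbb Eq=\bar A+\bar B$ into the contributions of covered and uncovered families. Then $\bar A_{ijk}=(1-p_i)\pi_{ij}\theta^\star_{ijk}$ and $\bar B_{ij}\le p$. We first need the counterpart of (6).

**Lemma 5:** For any array $f$, with $Z_{ij}=\sum_k\theta_{ijk}e^{f_{ijk}}$,

$$\bar B\cdot f\le\Delta+\sum_{ij}p_i\pi_{ij}\,d_{KL}(\theta^\star_{ij}\|\theta_{ij})+\sum_{ij}\bar B_{ij}\log Z_{ij}.$$

**Proof:** Let $\theta'_{ijk}=\theta_{ijk}e^{f_{ijk}}/Z_{ij}$, and condition on $R$. The hybrid network $P^R_\theta$ has the same posterior as $P_\theta$, since they differ only in observed factors. By Jensen's inequality,

$$\sum_{i\text{ uncovered}}\ \sum_{jk}q_{ijk}\log\frac{\theta'_{ijk}}{\theta_{ijk}}\le\log\frac{P^R_{\theta'}(y)}{P^R_\theta(y)}=\log\frac{P(y)}{P^R_\theta(y)}-\log\frac{P(y)}{P^R_{\theta'}(y)}.$$

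By ignorability, the expectation of each of the last two logarithms is a relative entropy between laws of $y$. The second is nonnegative. By data processing, the first is at most

$$d_{KL}(P\|P^R_\theta)=\Delta+\sum_{i\text{ uncovered}}\ \sum_j\pi_{ij}\,d_{KL}(\theta^\star_{ij}\|\theta_{ij}).$$

Now average over $R$. ∎

We measure progress by relative entropy, as Kivinen and Warmuth do [11]. Orseau, Lattimore, and Legg [16] treat the concave case of a single row in a related way.

**Lemma 6:** There are constants $\alpha\ge8$, $c$ and $C$ with the following property. Let $\sigma=\alpha\eta$, and suppose that all $r_i\sigma\le1$ and all $\theta_{ijk}\ge\sigma/2$. Then (10) produces a parameter vector $\theta^+$ with entries at least $\sigma/2$, and

$$\mathbb E\Big[\theta^\star\cdot\log\frac{\theta^+}\theta\Big]\ge c\eta K(\theta)-C\eta(\Delta+m\eta).$$

**Proof:** The update preserves row sums. Since $\tilde q_{ij}\le2$ and $\eta\le1/16$, we have $\theta^+\ge(1-2\eta)\theta+\eta\sigma\ge\sigma/2$.

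Put $u=\theta^\star/\theta$, $\chi_{ij}=\sum_k\theta_{ijk}(u_{ijk}-1)^2$ and $X=\sum_{ij}\pi_{ij}\chi_{ij}$. Then $K(\theta)\le X$ and $\sum_{ij}\chi_{ij}\le X/\pi$. Also put $\gamma=\sigma/(2\theta)\le1$.

We have $\theta^+/\theta=1+\eta z$, where $z_{ijk}=\tilde q_{ijk}/\theta_{ijk}-\tilde q_{ij}\ge-2$. Using $\log(1+\eta z)\ge\eta z-\eta^2z^2$ and $z^2\le2\tilde q/\theta^2+4$, we get

$$\frac1\eta\,\mathbb E\Big[\theta^\star\cdot\log\frac{\theta^+}\theta\Big]\ge I-\frac4\alpha(\mathbb E\tilde q)\cdot(u\gamma)-4\eta m,\qquad I=(\mathbb E\tilde q)\cdot(u-1).\tag{11}$$

*The first-order term.* Take $\lambda$ from (1), and let $\beta>0$ now denote the left side of (1). Apply Lemma 5 to $f=\lambda(1-u)\le\lambda$. Since $(e^f-1-f)/f^2$ is increasing, $Z_{ij}\le1+(e^\lambda-1-\lambda)\chi_{ij}$. Therefore

$$-\lambda\bar B\cdot(u-1)\le\Delta+pX+\frac p\pi(e^\lambda-1-\lambda)X.$$

Also $\bar A\cdot(u-1)\ge(1-p)X$. Hence

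$$I\ge(\beta X-\Delta)/\lambda-\sigma m.\tag{12}$$

*The second-order term.* Now let $f=2\gamma-\min\{u-1,1\}\le3$. Checking $u\le2$ and $u>2$ separately shows that $u\gamma\le u-1+f$. In each row,

$$\sum_k\theta f=r_i\sigma+\sum_k\theta(u-2)_+\le r_i\sigma+\chi_{ij},\qquad\sum_k\theta f^2\le4r_i\sigma+2\chi_{ij}.$$

As $e^f\le1+f+2f^2$ for $f\le3$, it follows that $\log Z_{ij}\le9r_i\sigma+5\chi_{ij}$.

Bound $\bar B\cdot f$ by Lemma 5. Bound $\bar A\cdot f$ by Gibbs' inequality, in the form $\sum_k\theta^\star f\le d_{KL}(\theta^\star_{ij}\|\theta_{ij})+\log Z_{ij}$. Since $\bar A_{ij}+\bar B_{ij}\le1$, we obtain $(\mathbb Eq)\cdot f\le\Delta+6X/\pi+9\sigma m$. So

$$(\mathbb E\tilde q)\cdot(u\gamma)\le I+\Delta+6X/\pi+12\sigma m.\tag{13}$$

Choose $\alpha=\max\{8,96\lambda/(\beta\pi)\}$. By (12) and (13), the right side of (11) is at least $\beta X/(4\lambda)-O(\Delta+m\eta)$. ∎

We therefore obtain guarantees for both kinds of learning rate.

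**Theorem 3:** There are constants $\alpha$, $C_0$ and $C$, depending only on $p$ and $\pi$, such that the following hold for (10) whenever all entries of $\theta^0$ are at least $\alpha\eta_0$.

(a) If $\eta_t=C_0/(t+t_0)$ with $t_0\ge3$, then

$$\mathbb EK(\theta^t)\le C\Big(\Delta+\frac m{t+t_0}+\frac{t_0^2}{(t+t_0)^2}K(\theta^0)\Big).$$

(b) Let case $t$ be drawn from $P_t$, for a fixed sequence of distributions whose parent probabilities are at least $\pi$ and whose best achievable errors are at most $\Delta$. Let $\theta^{\star t}$ and $K_t$ be the optimal parameters and the excess error for $P_t$, and let $V_T=\sum_{t=1}^{T-1}\|\theta^{\star t}-\theta^{\star(t-1)}\|_1$. If $\eta_t=\eta$ is fixed, then

$$\frac1T\sum_{t<T}\mathbb EK_t(\theta^t)\le C\Big(\Delta+m\eta+\frac{(m+V_T)\log(1/\eta)}{\eta T}\Big).$$

**Proof:** The initial condition implies $r_i\sigma_0\le1$. Since $\sigma_t$ does not increase, Lemma 6 applies at every step.

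For (a), let $\Psi_t=\mathbb E\sum_{ij}d_{KL}(\theta^\star_{ij}\|\theta^t_{ij})$, so that $\pi\Psi_t\le\mathbb EK(\theta^t)\le\Psi_t$. With $C_0=2/(c\pi)$ and $\tau=t+t_0$, Lemma 6 gives

$$\Psi_{t+1}\le(1-2/\tau)\Psi_t+O(\Delta/\tau+m/\tau^2).$$

Multiplying by $\tau(\tau-1)$ and telescoping yields $(\tau-1)(\tau-2)\Psi_t\le t_0^2\Psi_0+O(\tau^2\Delta+\tau m)$, which proves (a).

For (b), sum Lemma 6 over $t$. All entries of $\theta^t$ lie in $[\eta,1]$, so summation by parts gives

$$\sum_{t<T}\theta^{\star t}\cdot\log\frac{\theta^{t+1}}{\theta^t}\le(m+V_T)\log\frac1\eta.$$

Dividing by $c\eta T$ proves the claim. ∎

Any positive starting point satisfies the hypothesis once $t_0$ is large enough or $\eta$ small enough. When the structure is correct, a decreasing rate gives error $O(m/t)$ in a fixed environment. In a changing one, a fixed rate of order $\sqrt{(m+V_T)/(mT)}$, when admissible, gives average error $\tilde O(\sqrt{m(m+V_T)/T})$.

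## 7 Conclusion and future work

We have shown that a condition on single families guarantees the global convergence of EM, however large and strongly coupled the network is. The critical missing rate is asymptotically $\sqrt{\pi/2}$. Above it, EM can fail by flooding a rare row with imputed cases. Capping those counts restores global convergence up to $p=1/4$ for all distributions.

The results do not cover variables that are never observed. Some exclusion of this kind is to be expected, since learning with hidden variables contains the problem of learning noisy parities [14]. We do not know how far the constant $1/4$ can be raised, and the cost bound in Lemma 1 is polynomial but crude.

The threshold is shown to be exact only as $\pi\to0$, and in the worst case over missingness processes. It may be larger when variables are erased independently. It also remains open whether an on-line version of the capped rule can remove $\pi$ from Theorem 3, and whether inequality (6) gives global guarantees when the structure is learned as well.
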